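\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{A dimension-free comparison theorem for damped alternating iteration schemes for irreducible singular $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a monotone matrix, alternating between regular splittings is at least as fast, per iteration, as using any one of them. Shekhar and Sharma [arXiv:2305.04569] sought the corresponding result for singular systems, with Markov chains as the application. We prove such a result for all irreducible singular $M$-matrices and all regular splittings, provided that each step is damped. Speed is measured by the ergodicity coefficient $\kappa(H)$ of the group inverse of $I-H$, where $H$ is the iteration matrix. Up to absolute factors, this is the number of iterations needed to halve the error when iterates may be averaged. We show that $\kappa(H)\le\kappa(H')+c$ whenever $H'$ is obtained from $H$ by omitting steps, where $c$ depends only on the number of steps and the damping parameters. The constant must grow exponentially with the number of steps, and no dimension-free comparison of asymptotic convergence factors is possible. For undamped $M$-splittings, we bound $\kappa$ for a two-step scheme linearly in the iteration count of either factor. We show that no such bound holds for three steps, and that averaging the intermediate iterates restores the comparison for any number of steps.
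\end{abstract}

\section{Introduction}

Consider a consistent linear system
\begin{equation}\label{sys}
Ax=b,
\end{equation}
where $A\in\mathbb R^{n\times n}$ is an irreducible singular $M$-matrix. The stationary equations of an irreducible Markov chain have this form. A splitting $A=M-N$ with $M^{-1}\ge0$ is called
\begin{enumerate}
\item \emph{regular} if $N\ge0$ \cite{varga},
\item \emph{weak regular of type I} if $M^{-1}N\ge0$, and \emph{of type II} if $NM^{-1}\ge0$,
\item an \emph{$M$-splitting} if $N\ge0$ and $M$ is an $M$-matrix \cite{schneider}.
\end{enumerate}
The point and block Jacobi and Gauss--Seidel methods come from $M$-splittings. Given splittings $A=M_j-N_j$, $1\le j\le k$, put $T_j=M_j^{-1}N_j$. The $k$-step alternating scheme performs the updates
\[
x\leftarrow x+\omega_jM_j^{-1}(b-Ax),\qquad j=k,k-1,\dots,1,
\]
and then starts again. Its iteration matrix is
\begin{equation}\label{damped}
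H=Q_1Q_2\cdots Q_k,\qquad Q_j=(1-\omega_j)I+\omega_jT_j .
\end{equation}
We call it \emph{undamped} if all $\omega_j=1$, and \emph{damped} if all $\omega_j\in(0,1)$.

When $A^{-1}$ exists and is nonnegative, the theorems of Varga and Wo\'znicki say that the regular splitting with the larger $M^{-1}$ converges at least as fast \cite{varga,woz}. Benzi and Szyld \cite{bs} proved in this setting that $\rho(T_1T_2)\le\min\{\rho(T_1),\rho(T_2)\}$ for regular splittings. Thus one can alternate without knowing which splitting is better. Climent and Perea \cite{cp} continued this study, and Nandi \emph{et al.} \cite{nsm} introduced a three-step scheme for matrices of index one.

For a singular $M$-matrix the spectral radius equals one. It is customarily replaced by the convergence factor $\gamma$, the largest modulus of an eigenvalue other than $1$. Kaufman \cite{kaufman} showed that Varga's theorem fails for $\gamma$, and the known substitutes need further hypotheses. Marek and Szyld \cite{ms} replace the entrywise order by a different cone order. Gemignani and Poloni \cite{gp} treat particular splittings of Hessenberg matrices. Song \cite{song} introduced quasi-regular splittings.

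Shekhar and Sharma \cite{ss} studied the three-step scheme for regular splittings of singular $M$-matrices. On a Markov chain, they observed that it needs fewer iterations than the two-step and one-step schemes. Their comparison results for $\gamma$ \cite[Section 4.2]{ss} assume quasi-regular or quasi-weak regular splittings of type I. These satisfy $TK\ge0$, where $T=M^{-1}N$ and $K=(I-T)(I-T)^{\#}$. In our setting $K$ annihilates the positive null vector of $A$, so $TK\ge 0$ forces $TK=0$, and the iteration terminates after one step. Those results therefore leave open whether adding a step to an alternating scheme can slow down the solution of a Markov chain.

This article has two aims. The first is to answer that question for arbitrary regular splittings. We measure speed by Seneta's coefficient $\kappa(H)$ \cite{seneta}, which is, up to absolute factors, the number of iterations needed to halve the error when iterates may be averaged. If $H$ is the damped scheme \eqref{damped} and $H'$ is the product of any nonempty subsequence of its factors, we prove that
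\begin{equation}\label{intro}
\kappa(H)\le\kappa(H')+c(\omega_1,\dots,\omega_k).
\end{equation}
The coefficient of $\kappa(H')$ is one. The constant is large, but it is independent of $n$, of $A$ and of the splittings, so it becomes negligible for slowly converging problems. No symmetry or reversibility is assumed. We know of no earlier dimension-free comparison in this generality. Examples show that damping cannot be dropped, that regular cannot be weakened to weak regular, that $\kappa$ cannot be replaced by $1/(1-\gamma)$, and that $c$ must grow exponentially with $k$.

The second aim is to determine what remains true without damping, for $M$-splittings. Here two steps and three steps behave differently, and a modification that needs no extra solves repairs the schemes with three or more steps.

Section \ref{sec2} fixes the notation and collects the properties of $\kappa$. Section \ref{sec3} proves \eqref{intro} in a more general form and gives the examples. Section \ref{sec4} treats undamped schemes.

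\section{Preliminaries}\label{sec2}

Throughout, $A$ is an irreducible singular $M$-matrix of order $n\ge2$. Thus $A$ has rank $n-1$, it has positive left and right null vectors, and its proper principal submatrices have nonnegative inverses \cite[Chapter 6]{bp}. Let $x^*>0$ be a right null vector. Conjugating all matrices by $\diag(x^*)$, we assume that
\[
A\one=0,\qquad \pi A=0,
\]
where $\one$ is the column of ones and $\pi$ is a positive row vector. This scaling is used only in the analysis.

Inequalities are entrywise. We write $\delta_i$ for the $i$th unit row vector and $\one_B$ for the indicator column of a set $B$. The \emph{mass} of a row vector $\mu\ge0$ is $|\mu|=\mu\one$. For a column $u$, let $\osc u=\max_iu_i-\min_iu_i$. Applied to the error of an iterate, $\frac12\osc$ is its distance to the solution set of \eqref{sys}, measured componentwise relative to $x^*$. The group inverse of $G$ is $G^{\#}$. A matrix is \emph{semiconvergent} if its powers converge.

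For a matrix $G$ with constant row sums, the ergodicity coefficient is
\[
\tau(G)=\max_{\osc u\le1}\osc(Gu)=\tfrac12\max_{i,i'}\|(\delta_i-\delta_{i'})G\|_1 .
\]

\begin{definition}
For a row stochastic matrix $H$, let $\kappa(H)$ be the least constant such that $\osc u\le\kappa(H)\osc((I-H)u)$ for all $u$. Put $\kappa(H)=\infty$ if there is none.
\end{definition}

Thus $\kappa(H)<\infty$ exactly when $1$ is a simple eigenvalue of $H$, and then $\kappa(H)=\tau((I-H)^{\#})$. The following bounds are usually stated for irreducible matrices, and they extend by continuity.

\begin{theorem}[\cite{seneta}]\label{sen}
Let $H$ be stochastic with eigenvalues $1,\lambda_2,\dots,\lambda_n$, where all $\lambda_i\ne1$. Then
\[
\max_i\frac1{|1-\lambda_i|}\le\kappa(H)\le\sum_{i=2}^n\frac1{1-\lambda_i}.
\]
\end{theorem}

The next lemma relates $\kappa$ to iteration counts. Equivalences of this kind are familiar from the theory of mixing times \cite{alw}.

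\begin{lemma}\label{kappa}
Let $H$ be stochastic and let $s\ge1$ be an integer.\\
$(i)$ $\tau\big((I+H+\dots+H^{s-1})/s\big)\le2\kappa(H)/s$.\\
$(ii)$ If some convex combination $G$ of $I,H,\dots,H^s$ has $\tau(G)\le\frac12$, then $\kappa(H)\le2s$.\\
$(iii)$ If $\kappa(H)<\infty$ and $H\ge\varepsilon I$ with $0<\varepsilon<1$, then $H$ is semiconvergent and $\gamma(H)^2\le1-\varepsilon/\kappa(H)^2$.
\end{lemma}

\begin{proof}
Part $(i)$ follows from $(I-H)(I+\dots+H^{s-1})=I-H^s$. For $(ii)$, note that
\[
\osc u\le\osc(u-Gu)+\osc(Gu)\le s\osc((I-H)u)+\tfrac12\osc u .
\]
In $(iii)$, each eigenvalue is $\lambda=\varepsilon+(1-\varepsilon)\tilde\lambda$ with $|\tilde\lambda|\le1$. Hence
$|\lambda|^2\le1-\varepsilon(1-\varepsilon)|1-\tilde\lambda|^2\le1-\varepsilon|1-\lambda|^2$, and Theorem \ref{sen} applies.
\end{proof}

From now on $A=M_j-N_j$, $1\le j\le k$, are regular splittings. Put
\[
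E_j=M_j^{-1},\qquad T_j=E_jN_j=I-E_jA,\qquad S_j=N_jE_j=I-AE_j .
\]
For a word $w=j_1\cdots j_m$ in the letters $1,\dots,k$, define the nonnegative matrices
\[
T_w=T_{j_1}\cdots T_{j_m},\qquad S_w=S_{j_1}\cdots S_{j_m},\qquad E_w=\sum_{l=1}^mT_{j_1}\cdots T_{j_{l-1}}E_{j_l}.
\]
For the empty word, $T_\emptyset=S_\emptyset=I$ and $E_\emptyset=0$. Induction on the length gives
\begin{equation}\label{words}
E_{vw}=E_v+T_vE_w,\quad T_w=I-E_wA,\quad S_w=I-AE_w,\quad S_wA=AT_w .
\end{equation}
In particular $T_w$ is stochastic.

\begin{definition}
A \emph{scheme} is a finite set $\mathcal W$ of words, not all empty, with positive weights $p_w$ of sum one. Its matrices are
\[
H=\sum_wp_wT_w,\qquad S=\sum_wp_wS_w,\qquad E=\sum_wp_wE_w,
\]
and its iteration is $x^{m+1}=Hx^m+Eb$.
\end{definition}

Expanding \eqref{damped} gives a scheme whose words are subsequences of $12\cdots k$. The companion matrix $S$ plays the same role as in \cite{ss}.

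\begin{lemma}\label{basic}
$(i)$ If $w'$ is a subsequence of $w$, then $E_{w'}\le E_w$.\\
$(ii)$ For every scheme there is a column $z\ge0$ with $Ez=\one$ and $Sz=z$.\\
$(iii)$ If $\nu$ is a stationary distribution of $H$, then $\nu E$ is a positive multiple of $\pi$.\\
$(iv)$ If $\kappa(H)<\infty$, then $E$ is nonsingular.
\end{lemma}

\begin{proof}
By \eqref{words}, $E_{vjw}-E_{vw}=T_vE_jS_w\ge0$, which proves $(i)$. So $E$ dominates a positive multiple of some $E_j$, and has no zero row or column.

Since $S\ge0$ and $\pi S=\pi>0$, we have $\rho(S)=1$. Hence $Sz=z$ for some nonzero $z\ge0$. Then $AEz=0$, so $Ez$ is a positive multiple of $\one$, and scaling gives $(ii)$. Likewise $\nu EA=0$ gives $(iii)$.

If $Er=0$, then $\pi r=0$ by $(iii)$, so $r=Au$ for some $u$, and $(I-H)u=0$. If $\kappa(H)<\infty$, then $u$ is constant and $r=0$.
\end{proof}

For each scheme we fix a vector $z$ as in $(ii)$.

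\section{Comparison of damped alternating schemes for regular splittings}\label{sec3}

The splitting induced by an alternating scheme is weak regular when it exists, but it need not be regular. We first define a number $\Phi$ that measures its distance from regularity and controls the loss in a comparison. We then bound $\Phi$ independently of the matrix.

\begin{definition}
A \emph{pair} $(\mu,h)$ consists of nonnegative row vectors with $hA\le\mu$. The \emph{defect} of a scheme is the least $\Phi\ge0$ such that
\begin{equation}\label{defect}
|hr|\le\big(hz+\Phi|\mu|\big)\|Er\|_\infty
\end{equation}
for all pairs $(\mu,h)$ and all columns $r$. It is $\infty$ if there is no such number.
\end{definition}

Pairs are the algebraic form of the exit frequencies of Lov\'asz and Winkler \cite{lw}: $h$ records the expected occupation times of a chain with generator $-A$, started from $\mu$ and stopped by some rule. Our proofs do not need this interpretation. We shall repeatedly use that
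\begin{equation}\label{sign}
h\ge0\text{ and }h_i=0\quad\Longrightarrow\quad(hA)_i\le0,
\end{equation}
and that $\|hA\|_1\le2|\mu|$ for every pair, because $hA\one=0$.

\begin{lemma}\label{transfer}
Let $H=I-EA$ be a scheme with finite defect $\Phi$. Let $E'\ge0$ be any matrix such that $H'=I-E'A\ge0$ and $\kappa(H')<\infty$. Then
\[
\kappa(H)\le\vartheta\,\kappa(H')+\Phi,\qquad\text{where }\vartheta=\|E'z\|_\infty .
\]
If $E'\le aE$ for a scalar $a$, then $\vartheta\le a$.
\end{lemma}

\begin{proof}
Fix $i,i'$ and put $g=(\delta_i-\delta_{i'})(I-H')^{\#}$. Then $g(I-H')=\delta_i-\delta_{i'}$ and $g\one=0$. So the positive and negative parts of $g$ satisfy $|g^+|=|g^-|\le\kappa(H')$. Put $h^\pm=g^\pm E'\ge0$. Then $h^\pm z\le\vartheta\kappa(H')$ and
\[
h^+A=g^+(I-H')=\delta_i-\delta_{i'}+g^-(I-H').
\]
Where $g^+$ vanishes, the middle expression is nonpositive. Where $g^-$ vanishes, the last one is at most $\delta_i$. So $(\delta_i,h^+)$ is a pair, and by symmetry so is $(\delta_{i'},h^-)$.

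Given $u$, let $f=(I-H)u=EAu$, $d=\frac12\osc f$ and $m=\frac12(\max f+\min f)$. A stationary distribution of $H$ annihilates $f$, so $|m|\le d$. The column $r=Au-mz$ has $\|Er\|_\infty=d$. By \eqref{defect},
\[
h^+Au\le(d+m)h^+z+\Phi d,\qquad -h^-Au\le(d-m)h^-z+\Phi d .
\]
Adding these gives $u_i-u_{i'}\le(\vartheta\kappa(H')+\Phi)\osc f$. The last assertion follows from $z\ge0$ and $Ez=\one$.
\end{proof}

For one splitting this already gives a singular version of the Varga--Wo\'znicki theorem.

\begin{corollary}\label{onestep}
Let $A=M-N$ be regular, let $A=M'-N'$ be weak regular of type I, and suppose that $M^{-1}\ge M'^{-1}$. Then $\kappa(M^{-1}N)\le\kappa(M'^{-1}N')+2$. In particular, $\kappa$ for the Gauss--Seidel method, in any ordering, exceeds $\kappa$ for the Jacobi method by at most $2$.
\end{corollary}

\begin{proof}
Here $z=M\one=N\one$. With $f=M^{-1}r$, we have $|hr|=|hAf+hNf|\le(2|\mu|+hz)\|f\|_\infty$. So $\Phi\le2$.
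\end{proof}

To handle several splittings we need two lemmas on pairs.

\begin{definition}
For nonnegative row vectors $\beta$ and $q$, we call $(\beta,q)$ \emph{$j$-short} if $(qM_j)_i\le\beta_i$ for all $i\in\supp q$.
\end{definition}

\begin{lemma}\label{short}
If $(\beta,q)$ is $j$-short, then it is a pair and $|qN_j|\le2|\beta|$. Consequently $qM_j\le\beta+qN_j$, and the right side has mass at most $3|\beta|$.
\end{lemma}

\begin{proof}
We may assume $q\ne0$. Let $B=\supp q$. We have $qA\le\beta$ on $B$ because $N_j\ge0$, and off $B$ by \eqref{sign}. Also $qA\one_B=-qA\one_{B^c}\ge0$. Summing the defining inequalities over $B$ therefore gives $qN_j\one_B\le|\beta|$.

It remains to prove $qa\le|\beta|$ for $a=N_j\one_{B^c}$, when $B^c\ne\emptyset$. Define $y\ge0$ by $y_B=(A_{BB})^{-1}a_B$ and $y=0$ off $B$. Then $Ay\le a$, with equality on $B$. Multiplication by $E_j$ gives
\[
y\le T_j(y+\one_{B^c}).
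\]
Suppose that $\max y>1$, and let $\Omega\subseteq B$ be the set where this maximum is attained. The vector $y+\one_{B^c}$ has the same maximum, attained exactly on $\Omega$. So the rows of $T_j$ indexed by $\Omega$ are supported in $\Omega$, and $T_j$ has a stationary distribution $\nu$ supported in $\Omega$. Then $\nu E_ja=\nu T_j\one_{B^c}=0$. But $\nu E_j>0$ by Lemma \ref{basic}$(iii)$, so $a=0$ and $y=0$, a contradiction. Thus $y\le\one$, and $qa=qAy\le\beta y\le|\beta|$.
\end{proof}

The next lemma removes one step of the $j$th splitting from a pair, leaving a short excess. Its greedy construction is in the spirit of the filling rule for Markov chains (see \cite{lw}).

\begin{lemma}\label{cut}
Let $(\mu,h)$ be a pair and $j$ a letter. There are a pair $(\alpha,h')$, a $j$-short pair $(\beta,q)$ and a row vector $\zeta\ge0$ such that
\[
h=\mu E_j-q+h',\qquad \mu T_j=\alpha+\zeta,\qquad qA=\beta-\zeta .
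\]
In particular, $|\zeta|=|\beta|$ and $|\mu|=|\alpha|+|\beta|$.
\end{lemma}

\begin{proof}
Choose a row vector $c$ of maximal mass subject to
\[
0\le c\le h,\qquad c\le\mu E_j,\qquad cA\le\mu .
\]
These constraints define a compact set containing $0$. Put $h'=h-c$, $q=\mu E_j-c$ and $\xi=\mu-cA$. No index $i$ has $h'_i$, $q_i$ and $\xi_i$ all positive. Otherwise $c_i$ could be increased, since this increases no entry of $cA$ except the $i$th.

Let $\beta$ equal $\xi$ on $\supp q$ and vanish elsewhere. Put $\alpha=\xi-\beta$ and $\zeta=\mu T_j-\alpha$. Then
\[
qA=\xi-\mu T_j=\beta-\zeta .
\]
On $\supp q$ we have $\zeta=\mu T_j\ge0$, and elsewhere $\zeta=-qA\ge0$ by \eqref{sign}. Since $N_j\ge0$, we have $qN_j\le\mu E_jN_j=\mu T_j$. So on $\supp q$,
\[
qM_j=\beta-\mu T_j+qN_j\le\beta,
\]
and $(\beta,q)$ is $j$-short. Finally $h'A\le\xi$. On $\supp h'$ we have $\beta=0$ and so $\xi=\alpha$, while elsewhere $h'A\le0$. Hence $h'A\le\alpha$.
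\end{proof}

\begin{definition}
A scheme is \emph{$\varepsilon$-complete} if $\mathcal W$ contains the empty word, the one-letter words $1,\dots,k$ and every prefix of each of its words, and $p_w\ge\varepsilon>0$ for all $w\in\mathcal W$.
\end{definition}

Such a scheme has $\varepsilon\le\frac12$. We now state the main result.

\begin{theorem}\label{main}
Let $H=I-EA$ be an $\varepsilon$-complete scheme built from regular splittings of an irreducible singular $M$-matrix $A$. Then its defect is at most $10\varepsilon^{-5}$. Consequently, if $E'\ge0$, $H'=I-E'A\ge0$ and $\kappa(H')<\infty$, then
\[
\kappa(H)\le\vartheta\,\kappa(H')+10\varepsilon^{-5},\qquad\vartheta=\|E'z\|_\infty,
\]
and $\vartheta\le1$ whenever $E'\le E$.
\end{theorem}

\begin{proof}
Fix $r$ with $\|Er\|_\infty\le1$, and put
\[
F(h)=|hr|-hz,\qquad \varphi=\sup\{F(h):(\mu,h)\text{ is a pair and }|\mu|=1\}\ge0 .
\]
By homogeneity and Lemma \ref{transfer}, it suffices to show that $\varphi\le10\varepsilon^{-5}$.

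The function $F$ is subadditive and positively homogeneous, and $F(\mu E)\le0$ for every $\mu\ge0$. In particular $F(\pi)\le0$ by Lemma \ref{basic}$(iii)$. Every $h\ge0$ can be written as $h_0+t\pi$, where $t\ge0$ and $h_0\ge0$ has a zero entry. Then $h_0A=hA$ and $F(h)\le F(h_0)$. The pairs $(\mu,h_0)$ of this kind with $|\mu|=1$ form a compact set, because $\|h_0A\|_1\le2$ and the proper principal submatrices of $A$ are nonsingular. So $\varphi$ is finite and attained, and
\begin{equation}\label{allpairs}
F(h)\le\varphi|\mu|\qquad\text{for every pair }(\mu,h).
\end{equation}

\emph{Step 1: a better bound for short pairs.} We claim that every $j$-short pair $(\beta,q)$ satisfies
\begin{equation}\label{shortpairs}
F(q)\le\Delta|\beta|,\qquad\text{where }\Delta=6+(1-\varepsilon^3)\varphi .
\end{equation}
We have $I-S^3=A(I+H+H^2)E$, $S^3z=z$ and $\|qA\|_1\le2|\beta|$. Hence
\[
F(q)\le6|\beta|+F(qS^3).
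\]
The words $\emptyset$ and $j$ have weight at least $\varepsilon$, so expanding the cube gives
\[
S^3=\varepsilon^3(I+S_j+S_j^2+S_j^3)+\sum_wc_wS_w,\qquad c_w\ge0,\quad\sum_wc_w=1-4\varepsilon^3 .
\]
For every word $w$ we have $qS_wA=qAT_w\le\beta T_w$, a vector of mass $|\beta|$. Since $A=M_j(I-T_j)$, we also have
\[
q(I+S_j+S_j^2+S_j^3)A=qM_j(I-T_j^4)=qM_j-qN_jT_j^3\le\beta+qN_j,
\]
a vector of mass at most $3|\beta|$ by Lemma \ref{short}. Thus $qS^3A$ is bounded above by a nonnegative vector of mass at most $(1-\varepsilon^3)|\beta|$. Now \eqref{allpairs} gives \eqref{shortpairs}.

\emph{Step 2: decomposition of an extremal pair.} Among the pairs with $|\mu|=1$ and $F(h)=\varphi$, choose one for which $hz$ is within $\frac12$ of its infimum. Put $(\alpha_\emptyset,h_\emptyset)=(\mu,h)$. For $v=v'j\in\mathcal W$, apply Lemma \ref{cut} recursively to $(\alpha_{v'},h_{v'})$ and $j$. Call the output $(\alpha_v,h_v)$, $(\beta_v,q_v)$ and $\zeta_v$.

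Let $w\in\mathcal W$. For each nonempty prefix $v$ of $w$, write $w=vv''$ and define
\[
o_{v,w}=q_v+\zeta_vE_{v''}\ge0 .
\]
Then $o_{v,w}A=\beta_v-\zeta_vT_{v''}\le\beta_v$, so $(\beta_v,o_{v,w})$ is a pair. For $v=w$ it is the short pair $(\beta_w,q_w)$. If $v=v'j$, then $E_{jv''}=E_j+T_jE_{v''}$ and Lemma \ref{cut} give
\[
h_{v'}-\alpha_{v'}E_{jv''}=(h_v-\alpha_vE_{v''})-o_{v,w}.
\]
Summing over the nonempty prefixes $v$ of $w$ yields $h-\mu E_w=h_w-\sum_vo_{v,w}$. Averaging over $w$, we obtain
\begin{equation}\label{decomp}
h=\mu E+\bar h-o,\qquad \bar h=\sum_wp_wh_w,\qquad o=\sum_wp_w\sum_vo_{v,w}.
\end{equation}
Put
\[
\bar\alpha=\sum_wp_w\alpha_w,\qquad s=\sum_wp_w\sum_v|\beta_v|,\qquad s_0=\sum_{w\ne\emptyset}p_w|\beta_w| .
\]
Then $(\bar\alpha,\bar h)$ is a pair and $|\bar\alpha|=1-s$. Each $|\beta_v|$ has total coefficient at most $1$ in $s$, and at least $\varepsilon$ in $s_0$ because $v\in\mathcal W$. Hence $s_0\ge\varepsilon s$.

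\emph{Step 3: conclusion.} By Lemma \ref{basic}$(i)$, the matrices $E_j$ and $E_{v''}$ above are at most $E_w\le E/\varepsilon$. So $E_jz\le\one/\varepsilon$ and $E_{v''}z\le\one/\varepsilon$. Lemma \ref{short} now gives
\[
o_{v,w}z=q_vM_jE_jz+\zeta_vE_{v''}z\le4|\beta_v|/\varepsilon,
\]
and therefore $0\le oz\le4s/\varepsilon$. By \eqref{allpairs} and \eqref{shortpairs}, $F(o)\le\Delta s_0+\varphi(s-s_0)$. It follows from \eqref{decomp} that
\begin{equation}\label{final}
\varphi=F(h)\le F(\bar h)+F(o)+2oz\le F(\bar h)+\Delta s_0+\varphi(s-s_0)+8s/\varepsilon .
\end{equation}
If $s=0$, then $|\bar\alpha|=1$, $F(\bar h)=\varphi$ and $\bar hz=hz-1$, contrary to the choice of $h$. So $s>0$. Inserting $F(\bar h)\le\varphi(1-s)$ into \eqref{final} gives
\[
\varepsilon^3\varphi-6=\varphi-\Delta\le\frac{8s}{\varepsilon s_0}\le\frac8{\varepsilon^2}.
\]
Since $\varepsilon\le\frac12$, we conclude that $\varphi\le6\varepsilon^{-3}+8\varepsilon^{-5}\le10\varepsilon^{-5}$.
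\end{proof}

For the scheme \eqref{damped} we obtain the following singular counterpart of the Benzi--Szyld theorem. With $k=3$, it compares the three-step scheme with its two-step and one-step schemes.

\begin{corollary}\label{cordamped}
Let $H=Q_1\cdots Q_k$ be a damped alternating scheme built from regular splittings of $A$. Put $\varepsilon=\prod_j\min\{\omega_j,1-\omega_j\}$ and $c=10\varepsilon^{-5}$. Then the scheme converges to a solution of \eqref{sys} from every initial vector. If $H'$ is the product of any nonempty subsequence of $Q_1,\dots,Q_k$, then the following hold.\\
$(i)$ $\kappa(H)\le\kappa(H')+c<\infty$.\\
$(ii)$ If $\tau(H'^{\,t})\le\frac12$, then the mean of the first $s\ge8t+4c$ iterates of $H$ has at most half the initial error, measured by $\osc$. Moreover $\gamma(H)^2\le1-\varepsilon/(2t+c)^2$.\\
$(iii)$ If $H'$ has eigenvalues $1,\lambda_2',\dots,\lambda_n'$, then every eigenvalue $\lambda\ne1$ of $H$ satisfies
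$|1-\lambda|^{-1}\le\sum_{i\ge2}(1-\lambda_i')^{-1}+c$.
\end{corollary}

\begin{proof}
The words of $H$ are all the subsequences of $12\cdots k$, and each has weight at least $\varepsilon$. So the scheme is $\varepsilon$-complete. We have $H'=I-E'A$ with $E'=\sum_wp_wE_{w'}$, where $w'$ is $w$ with the omitted letters deleted. Hence $E'\le E$ by Lemma \ref{basic}$(i)$.

Since $I-Q_j=\omega_jE_jA$ has rank $n-1$, we have $\kappa(Q_j)<\infty$. Theorem \ref{main} then shows that $\kappa$ is finite for every nonempty subproduct, and it gives $(i)$. The other statements follow from $H\ge\varepsilon I$, Lemma \ref{kappa} and Theorem \ref{sen}.
\end{proof}

\begin{remark}
Damping may be built into the splittings. If an $M$-splitting has $N_{ii}\ge(1-\omega)M_{ii}$ for all $i$, where $0<\omega<1$, then $A=\omega M-(N-(1-\omega)M)$ is regular. Its $\omega$-damped iteration matrix is $M^{-1}N$. So Corollary \ref{cordamped} applies directly to products of under-relaxed SOR sweeps in arbitrary orderings.
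\end{remark}

The factor $\vartheta$ measures the gain from the added steps. The first example shows that it cannot be reduced in general.

\begin{example}
The random walk in \cite[Section 4.1]{ss} uses $Q_j=I-\omega_jA$ with parameters $\frac12,\frac25,\frac13$. These are damped Jacobi steps, and $E\one=\frac{37}{30}\one$. Keeping only the first parameter gives $\vartheta=\frac{15}{37}\approx0.4054$, and keeping the first two gives $\vartheta=\frac{27}{37}\approx0.7297$. Theorem \ref{main} also applies with $H$ and $H'$ exchanged, with factor $1/\vartheta$. So $\kappa(H)-\vartheta\kappa(H')$ stays bounded as $n\to\infty$. Meanwhile $\kappa(H')\to\infty$ by Theorem \ref{sen}, since $A$ has the eigenvalue $1-\cos(\frac{\pi}{n-1})$. The iteration counts for $n=90$ in \cite[Table 2]{ss} have the same ratios: $8894/21937\approx0.4054$ and $8894/12188\approx0.7297$.
\end{example}

In the remaining examples $A=I-C$, where $C$ is the cyclic shift with $C_{i,i+1}=1$ and indices taken modulo $n$. All the splittings $A=M_j-N_j$ in them are $M$-splittings.

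\begin{example}[Damping is needed]\label{ex3}
Let $n=3$, $M_1=\diag(1,1,2)$, $M_2=\diag(2,1,1)$ and $M_3=\diag(1,2,1)$. Then
\[
T_1=\begin{bmatrix}0&1&0\\0&0&1\\ \frac12&0&\frac12\end{bmatrix},\quad
T_1T_2=\begin{bmatrix}0&0&1\\1&0&0\\ \frac34&\frac14&0\end{bmatrix},\quad
T_1T_2T_3=\begin{bmatrix}1&0&0\\0&1&0\\0&\frac78&\frac18\end{bmatrix}.
\]
By cyclic symmetry, every $T_j$ and every $T_jT_l$ has the simple eigenvalue $1$, with $\gamma(T_j)=2^{-1/2}$ and $\gamma(T_jT_l)=\frac12$. But $1$ is a double eigenvalue of $T_1T_2T_3$, so $\kappa(T_1T_2T_3)=\infty$.

Now replace each $M_j$ by $(1+t)M_j$ with $t>0$. By Corollary \ref{cordamped}, the three-step matrix $H_t$ has finite $\kappa$, so it induces a splitting by Lemma \ref{basic}$(iv)$. As $t\to0$, a second eigenvalue of $H_t$ tends to $1$. Thus $\gamma(H_t)\to1$ and $\kappa(H_t)\to\infty$, while the shorter schemes remain uniformly fast. By Corollary \ref{onestep}, the induced splitting is not regular for small $t$. So the regularity asserted in \cite[Theorem 4.4]{ss} has to be weakened to weak regularity.
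\end{example}

\begin{example}[Convergence factors cannot be compared]
Let $n\ge11$, $M_1=I$, $M_2=\diag(1/t,1,\dots,1)$ with $0<t<1$, and $\omega_1=\omega_2=\frac12$. As $t\to0$, the eigenvalues of $T_2$ tend to $1,0,\dots,0$. Choose $t$ so that $\gamma(Q_2)\le0.6$.

The chain $H=Q_1Q_2$ advances by $0$, $1$ or $2$ in each step, and its diagonal entries are at most $\frac12$. For $m=\lfloor(n-1)/2\rfloor$, every closed walk of length $m$ is constant. Hence $\tr H^m\le n2^{-m}\le\frac12$. Since $1$ is a simple eigenvalue, $(n-1)\gamma(H)^m\ge\frac12$. Thus $\gamma(H)\to1$ as $n\to\infty$, although $\gamma(Q_2)\le0.6$.
\end{example}

\begin{example}[The constant is exponential, and regularity is needed]
Let $n=k=4\ell$ with $\ell\ge3$, and let all $\omega_j=\frac12$. Let $N_j$ have entries $1$ at $(j-1,j)$ and $(j+2\ell-1,j+2\ell)$, and zeros elsewhere. Then $T_j$ moves each state forward to the next of the two states $j$ and $j+2\ell$. If $f=(I-T_j)u$, then $u_j-u_{j+2\ell}=f_j=-f_{j+2\ell}$. So $\osc(T_ju)\le\frac12\osc f$, which gives $\kappa(T_j)\le\frac32$ and $\kappa(Q_j)\le3$.

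Divide the letters into four consecutive blocks of length $\ell$. The words that meet every block have total weight at least $1-\eta$, where $\eta=2^{2-\ell}$. Under such a word, a state in $\Omega=\{3\ell+1,\dots,4\ell\}$ moves successively to the states named by the letters, because all the gaps are less than $2\ell$. It therefore ends in $\Omega$. By symmetry, a state in $\Omega+2\ell$ ends in $\Omega+2\ell$. Hence $H^m\one_\Omega\ge1-m\eta$ on $\Omega$, and $H^m\one_\Omega\le m\eta$ on $\Omega+2\ell$. For $s=2^{\ell-3}$, the mean of $I,\dots,H^{s-1}$ thus has $\tau\ge1-s\eta=\frac12$. Lemma \ref{kappa}$(i)$ gives
\[
\kappa(H)\ge2^{k/4-5}.
\]
For these parameters, the best constant in \eqref{intro} lies between $2^{k/4-5}-3$ and $10\cdot2^{5k}$.

The splitting with $M=E^{-1}$ induced by this $H$ is weak regular of both types. Its damped matrix $I-\frac12EA$ has $\kappa=2\kappa(H)$, which is unbounded in $\ell$. Yet $\frac12E\ge\frac14E_1$ and $\kappa(I-\frac14E_1A)\le6$. So Theorem \ref{main} fails for weak regular splittings, even for one splitting and $\varepsilon=\frac12$.
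\end{example}

\section{Comparison of undamped alternating schemes for $M$-splittings}\label{sec4}

In this section all the splittings are $M$-splittings. Subsection \ref{sub1} treats two steps, and Subsection \ref{sub2} treats any number of steps with averaging. The bounds concern $\kappa(H)$. Since $H$ may be periodic, they give convergence for the means of the iterates or for the shifted matrix $(I+H)/2$, by Lemma \ref{kappa}.

Multiplying $A$ and the splittings by a common positive scalar, we assume that all diagonal entries of the $M_j$ are at most $1$. Then $P=I-A$ is stochastic and irreducible, and $0\le N_j\le P$. A maximum principle bounds the defect.

\begin{lemma}\label{maxp}
Consider a scheme without the empty word. Suppose that $\|E_vr\|_\infty\le D\|Er\|_\infty$ for all $r$ and all nonempty suffixes $v$ of its words. Then $\Phi\le2D$.
\end{lemma}

\begin{proof}
Let $\|Er_0\|_\infty\le1$ and $r=z\pm r_0$, so that $0\le Er\le2\cdot\one$. Let $y$ be the entrywise maximum of the vectors $E_vr$ over these suffixes. Then $0\le Er\le y\le2D\one$.

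Fix $i$, and choose a suffix $v=jv'$ with $y_i=(E_vr)_i$. The off-diagonal entries of $M_j$ are nonpositive, and $E_{v'}r\le y$ even when $v'$ is empty. Therefore
\[
(M_jy)_i\le(M_jE_vr)_i=r_i+(N_jE_{v'}r)_i\le r_i+(N_jy)_i .
\]
Thus $Ay\le r$. For any pair $(\mu,h)$, we get
\[
hz\pm hr_0=hr\ge hAy=\mu y-(\mu-hA)y\ge-2D|\mu| . \qedhere
\]
\end{proof}

\subsection{When there are two steps}\label{sub1}

\begin{theorem}\label{two}
Let $A=M_1-N_1=M_2-N_2$ be $M$-splittings of an irreducible singular $M$-matrix, and suppose that $\tau(T_1^t)\le\frac12$. Then $\kappa(T_1T_2)$ and $\kappa(T_2T_1)$ are at most $10t+4$.
\end{theorem}

\begin{proof}
If $(I+T_1)y=f$, then $y=\sum_{m<t}(-T_1)^mf+(-T_1)^ty$, so $\osc y\le4t\|f\|_\infty$. Since $2y=f+(y-T_1y)$, it follows that $2\|y\|_\infty\le(4t+1)\|f\|_\infty$. In particular $I+T_1$ is nonsingular. We claim that
\begin{equation}\label{twoclaim}
(A+N_1+N_2)d=M_1f\quad\Longrightarrow\quad\|d\|_\infty\le(4t+1)\|f\|_\infty .
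\end{equation}
Let $y=(I+T_1)^{-1}f$, so that $(A+2N_1)y=M_1f$. Then $u=d-y$ satisfies
\[
u=(P-N_1-N_2)u+(N_1-N_2)y .
\]
Since $0\le N_1,N_2\le P$, the entrywise absolute values satisfy $|P-N_1-N_2|+|N_1-N_2|\le P$. Suppose that $\|u\|_\infty>\|y\|_\infty$. If $|u_i|$ is maximal, then row $i$ of $N_1-N_2$ vanishes, and $|u_{i'}|$ is maximal whenever $P_{ii'}>0$. Irreducibility gives $N_1=N_2$. But then $M_1(I+T_1)u=0$ and $u=0$, a contradiction. So $\|d\|_\infty\le2\|y\|_\infty$, which proves \eqref{twoclaim}.

For the word $12$, let $f=E_{12}r$ and $d=E_2r$. Then $M_1f=r+N_1d=(A+N_1+N_2)d$. For the word $21$, let $f=E_{21}r$ and $d=E_1r$. Then $M_2f=(A+N_1+N_2)d$, and so
\[
(A+N_1+N_2)(f-d)=N_1f=M_1T_1f .
\]
By \eqref{twoclaim}, Lemma \ref{maxp} applies in both cases with $D=4t+2$. Finally, $E_1\le E_{12}$, $E_1\le E_{21}$ and $\kappa(T_1)\le2t$. Lemma \ref{transfer} gives the bound $2t+2(4t+2)$.
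\end{proof}

Example \ref{ex3} shows that no bound of this kind holds for three steps, even when all the one-step and two-step schemes are fast.

\subsection{When the intermediate iterates are averaged}\label{sub2}

One pass of the undamped $k$-step scheme produces $k$ successive iterates. Suppose that the next pass starts from a weighted mean of them. This needs no extra solves, and the iteration matrix is
\begin{equation}\label{avg}
H=\sum_{j=1}^kp_j\,T_jT_{j+1}\cdots T_k,\qquad p_j>0,\quad\sum_jp_j=1 .
\end{equation}

\begin{theorem}\label{average}
Let $H$ in \eqref{avg} be built from $M$-splittings of an irreducible singular $M$-matrix. Then for every nonempty subsequence $w$ of $12\cdots k$,
\[
\kappa(H)\le\frac{\kappa(T_w)}{p_1}+\frac2{\min_jp_j}.
\]
In particular, if $0<\delta<1$ and $p_j=\delta/k$ for all $j\ge2$, then
\[
\kappa(H)\le\frac1{1-\delta}\min_w\kappa(T_w)+\frac{2k}\delta .
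\]
\end{theorem}

\begin{proof}
Given $r$, put $e^j=E_{j\cdots k}\,r$ for $j\le k$, and $e^{k+1}=0$. Then $M_je^j=r+N_je^{j+1}$, that is,
\begin{equation}\label{rec}
e^j=r+(P-N_j)e^j+N_je^{j+1}.
\end{equation}
Let $d$ be the maximum of $e^j_i-e^l_i$ over all $i$ and all $1\le j,l\le k+1$. Choose a maximizing triple $(i,j,l)$ with $j+l$ as large as possible.

Suppose that $j,l\le k$. By \eqref{rec}, $e^j_i-e^l_i$ is a convex combination of differences $e^{j'}_{i'}-e^{l'}_{i'}$. Here $i'$ has weight $P_{ii'}$. Given $i'$, the index $j'$ equals $j+1$ with weight $(N_j)_{ii'}/P_{ii'}$ and equals $j$ otherwise, and $l'$ is chosen independently in the same way. Every term with positive weight must equal $d$. By the maximality of $j+l$, row $i$ vanishes in both $N_j$ and $N_l$, and $(i',j,l)$ is maximizing whenever $P_{ii'}>0$. Irreducibility now gives $N_j=0$, which is impossible because $M_j$ is nonsingular.

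So one of the two indices is $k+1$, and $d=\|e^j\|_\infty$ for some $j\le k$. The identity $e^j=Er+\sum_lp_l(e^j-e^l)$ gives $d\le\|Er\|_\infty+(1-p_j)d$. Since $\|e^l\|_\infty\le d$ for all $l$, Lemma \ref{maxp} applies with $D=1/\min_jp_j$. As $E_w\le E_{1\cdots k}\le E/p_1$, Lemma \ref{transfer} completes the proof.
\end{proof}

\section{Conclusion}

The comparison principle for damped alternating schemes holds for regular splittings of every irreducible singular $M$-matrix, when speed per iteration is measured by $\kappa$. Adding steps costs at most a constant that is independent of the matrix (Theorem \ref{main} and Corollary \ref{cordamped}). For undamped $M$-splittings, two steps satisfy a linear bound in the iteration count of either factor (Theorem \ref{two}), while three steps can fail to solve the system (Example \ref{ex3}). Averaging the intermediate iterates removes this failure. The resulting scheme competes with all $2^k-1$ subsequences at once, up to a factor $1/(1-\delta)$ and an additive term $2k/\delta$ (Theorem \ref{average}). We have not determined the exact exponential growth rate of the constant in \eqref{intro}, nor whether Theorem \ref{average} extends to all regular splittings.

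\end{document}
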